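\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\RMT}{\mathrm{RMT}}
\newcommand{\RCD}{\mathrm{RCD}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\title{The Best Universally Strategyproof Ratio for Euclidean Facility Location:\\
Exact for $p$ Just Below $2$, Asymptotic for $2\le p\le4$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facility is to be placed in $\R^d$, and social cost is the $L_p$ norm of the agents' Euclidean distances. Let $u_d(p)$ be the best worst-case expected approximation ratio of a universally strategyproof mechanism, that is, of a lottery over deterministic strategyproof rules. We prove that there is an absolute constant $p_0<2$ such that $u_d(p)=2^{1-1/p}$ in every dimension for $p_0\le p\le2$. An optimal mechanism samples three agents and returns their coordinate-wise median in a uniformly random orthonormal basis. For $p_0\le p<2$ it strictly improves on the uniformly rotated median of all agents in the plane. For $2\le p\le4$ we prove
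$\sqrt2\le u_d(p)\le\sqrt2\,\bigl(\frac{d+5}{d+2}\bigr)^{1/2-1/p}$,
so the optimum tends to $\sqrt2$ as $d\to\infty$. The lower bounds assume no anonymity, continuity, or invariance. We do not compute $p_0$, and the interval given by our proof is short. We also show that for $d\ge2$ the formula $2^{1-1/p}$ fails near $p=1$.
\end{abstract}

\section{Introduction}

A planner asks $n$ agents for their locations in Euclidean space and then builds one facility. Each agent wants the facility nearby and will misreport if that helps. Payments are unavailable. The planner evaluates a location $y$ by
\[
 C_p(X;y)=\Bigl(\sum_{i=1}^n|x_i-y|^p\Bigr)^{1/p},
\]
where $|\cdot|$ is the Euclidean norm for every value of $p$.

A randomized mechanism is \emph{universally strategyproof} if no agent gains by lying even after seeing the mechanism's coins. This guarantee is independent of the agents' attitudes to risk, and it allows the coins to be public. The main example in Euclidean space is the uniformly rotated coordinate-wise median (URCM), which draws random orthonormal axes and takes the median of all reports along each axis. We ask how well the best mechanism in this class performs.

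\subsection{The remaining gap}

Song~\cite{song}, matching a lower bound of Chan, Lin, and Wang~\cite{chan}, showed that for $1<p<2$ the planar ratio of URCM is exactly
\begin{equation}\label{eq:L}
 L(p)=2^{1-1/p}\cdot\frac2\pi\int_0^{\pi/2}(\cos^p\theta+\sin^p\theta)^{1/p}\dd\theta .
\end{equation}
The first factor is the ratio of the median on a line~\cite{feigenbaum}. The second factor exceeds one and is the price URCM pays for the second dimension. For $p\ge2$, the planar ratio of both URCM and the unrotated median is $2^{1-1/p}$~\cite{chan}.

These results evaluate particular mechanisms. Song leaves open both the best ratio achievable with randomization and the situation in higher dimensions. In particular, must a universally strategyproof mechanism pay for extra dimensions when $p<2$? Can it use them to beat $2^{1-1/p}$ when $p>2$?

\subsection{Result and proof idea}

Write $u_d(p)$ for the best ratio of a universally strategyproof mechanism in $\R^d$. Our main result is that, for an absolute constant $p_0<2$,
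\begin{equation}\label{eq:intro1}
 u_d(p)=2^{1-1/p}\qquad\text{for all }d\ge1\text{ and }p_0\le p\le2.
\end{equation}
In this range the second factor in~\eqref{eq:L} can be removed entirely, and one mechanism is optimal in all dimensions. It is URCM applied to just three randomly sampled agents. Our second result is
\begin{equation}\label{eq:intro2}
 \lim_{d\to\infty}u_d(p)=\sqrt2\qquad\text{for }2\le p\le4.
\end{equation}
Here the mechanism gives each randomly rotated coordinate to an independent random dictator. It beats $2^{1-1/p}$ for every $d\ge2$ and $2<p\le4$.

Two equal clusters of agents explain both values. We show that on average a truthful rule must place the facility on the sphere having the clusters as a diameter. For $p<2$ the best points of that sphere are the clusters themselves, so all coordinates should follow the same cluster. URCM fails to arrange this, because one distant agent can break the tie differently in different coordinates. A sample of three almost never contains that agent. For $p>2$ the best points lie on the equator, so the coordinates should decide independently.

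The main work is to show that no other profile is worse. Profiles of every shape, in every dimension, must be covered, and the inequality is tight. Continuity in $p$ therefore does not suffice. We prove a strengthened inequality at $p=2$ whose surplus is \emph{linear} in the distance from the profile to a pair of points. Random rotation is what makes this true. The surplus then pays for changing the exponent, after a separate induction removes distant agents.

\subsection{Related work and scope}

\paragraph{Medians and rotation.}
The problem goes back to Moulin~\cite{moulin} and, in its approximation form, to Procaccia and Tennenholtz~\cite{pt}. The coordinate-wise median is analyzed in~\cite{goel,gravin,hastings,chan}. Random rotation was suggested by Meir~\cite{meir}, for three agents, and by Goel and Hann-Caruthers~\cite{goel}. Barak~\cite{barak} proved that URCM has planar ratio $4/\pi$ at $p=1$, using the two-cluster-and-outlier profile described above.

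\paragraph{Sampling.}
Taking the median of a random sample is a known device. For total distance it has been studied on the line~\cite{branzei} and in $\ell_1$~\cite{anagnostides}, and the median of three random agents has been studied on median graphs~\cite{fain}. What we add is that sampling together with rotation is exactly optimal in the range~\eqref{eq:intro1}.

\paragraph{Ideas used from elsewhere.}
Chan, Lin, and Wang~\cite{chan} bound dictator-based mechanisms through operator norms, and Section~\ref{sec:above} follows that approach. Our coordinate dictator has the same expected squared distances as the lifted centroid of Nguyen, Perotin, and Simon~\cite{nguyen}, but it needs no additional output dimension. The sphere with two reports as a diameter appears in Lin's study of two-agent rules~\cite{lin}. Our lower bound reaches that sphere without invariance assumptions, by a discrete form of the standard envelope argument.

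\paragraph{What is not claimed.}
Our optimality statements concern universal strategyproofness. Mechanisms that are strategyproof only in expectation can do better, for example $(1+\sqrt2)/2$ at $p=2$~\cite{chan}. We do not determine $u_d(p)$ for $d\ge2$ and $p<p_0$, and our proof gives a $p_0$ very close to $2$. Barak's conjecture that URCM has ratio at most $\sqrt2$ for $p=1$ in every dimension is not settled here.

\subsection{A route through the argument}

Section~\ref{sec:model} defines the mechanisms and states the theorems. Section~\ref{sec:quad} proves the strengthened quadratic inequality, and Section~\ref{sec:below} derives the upper bound in~\eqref{eq:intro1} from it. Section~\ref{sec:above} treats $p\ge2$, and Section~\ref{sec:lower} proves the lower bounds. Each of these last two sections can be read on its own. Section~\ref{sec:compare} shows which ingredients and restrictions are necessary.

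\section{Model and Main Theorems}\label{sec:model}

\subsection{Locations, objectives, and the benchmark}

A profile is a list $X=(x_1,\dots,x_n)$ of points in $\R^d$, possibly with repetitions. Put $\OPT_p(X)=\min_yC_p(X;y)$. A deterministic rule $f:(\R^d)^n\to\R^d$ is \emph{strategyproof} if
\[
 |x_i-f(X)|\le|x_i-f(x_i',X_{-i})|\qquad\text{for all }X,\ i,\ x_i'.
\]
A \emph{universally strategyproof mechanism} $F$ specifies, for each $n$, a random strategyproof rule $f$. The rule is drawn independently of the reports, and $f(X)$ is a random vector for each fixed $X$. We set
\[
 \alpha_p(F)=\sup_{n\ge1}\ \sup_{X:\OPT_p(X)>0}\frac{\E\,C_p(X;f(X))}{\OPT_p(X)},
 \qquad u_d(p)=\inf_F\alpha_p(F).
\]
As in~\cite{song}, the numerator is the expectation of the realized social cost.

\subsection{Two mechanisms}

Both mechanisms begin by drawing a uniformly random orthonormal basis $e_1,\dots,e_d$. Agents are sampled uniformly, with replacement, and independently of the basis.

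The \emph{rotated median of three} ($\RMT$) samples $I_1,I_2,I_3$ and returns $m(x_{I_1},x_{I_2},x_{I_3})$, where
\[
 m(y_1,y_2,y_3)=\sum_{k=1}^d\med\bigl(\ip{y_1}{e_k},\ip{y_2}{e_k},\ip{y_3}{e_k}\bigr)\,e_k .
\]
The \emph{rotated coordinate dictator} ($\RCD$) samples $J_1,\dots,J_d$ and returns $\sum_k\ip{x_{J_k}}{e_k}e_k$.

\begin{proposition}[Incentives]
$\RMT$ and $\RCD$ are universally strategyproof.
\end{proposition}
\begin{proof}
Fix the coins, an agent, and the other reports. Each output coordinate is the projection of the agent's reported coordinate onto a closed interval that does not depend on her report. The interval is a single point if she was not sampled for that coordinate. It is all of $\R$ if she is its dictator or was drawn at least twice by $\RMT$. Otherwise it is the interval between the other two samples. Truthful reporting minimizes her distance in every coordinate at once.
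\end{proof}

\subsection{Statements}

\begin{theorem}[Exact optimum just below two]\label{thm:main}
There is an absolute constant $p_0\in(3/2,2)$ such that, for every $d\ge1$ and every $p\in[p_0,2]$,
\[
 u_d(p)=\alpha_p(\RMT)=2^{1-1/p}.
\]
\end{theorem}

\begin{theorem}[Asymptotic optimum between two and four]\label{thm:above}
For every $d\ge1$ and every $p\in[2,4]$,
\[
 \sqrt2\le u_d(p)\le\alpha_p(\RCD)\le\sqrt2\,\Bigl(\frac{d+5}{d+2}\Bigr)^{1/2-1/p}.
\]
\end{theorem}

Both upper bounds also hold with the larger numerator $(\E\,C_p^p)^{1/p}$. Both lower bounds use only two agents.

\section{A Strengthened Quadratic Inequality}\label{sec:quad}

\subsection{What must be preserved}

Let $\mu$ be a finitely supported probability measure on $\R^d$. Let $X_0,X_1,X_2,X_3$ be independent samples from $\mu$, independent of the random basis, and write $m=m(X_1,X_2,X_3)$. Define
\[
 H_p(\mu)=\E|X_0-m|^p,\qquad O_p(\mu)=\min_{o\in\R^d}\E|X_0-o|^p .
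\]
If $\mu$ is the empirical measure of a profile, Jensen's inequality bounds the ratio of $\RMT$ on that profile by $(H_p/O_p)^{1/p}$. Our target is therefore
\begin{equation}\label{eq:target}
 H_p(\mu)\le2^{p-1}O_p(\mu).
\end{equation}
Equality holds for two atoms of equal mass. We need to know how quickly the surplus at $p=2$,
\[
 \Delta(\mu)=2O_2(\mu)-H_2(\mu)=\E|X_0-X_1|^2-\E|X_0-m|^2,
\]
grows as $\mu$ moves away from such a measure.

We use three properties of the coordinate median, valid in every basis:
\begin{align}
 |m(y_1,y_2,y_3)-o|&\le|y_j-o|+|y_k-o| &&(j\ne k,\ o\in\R^d),\label{eq:between}\\
 |m(y_1,y_2,y_3)-m(y_1',y_2',y_3')|&\le\textstyle\sum_j|y_j-y_j'|,\label{eq:lip}\\
 m(y,y,z)&=y.\label{eq:maj}
\end{align}
The first holds because the median of three numbers lies between any two of them. The second holds because that median changes by at most the largest change in its arguments. The third is immediate, and $m$ is symmetric in its arguments.

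\subsection{An identity on the line}

\begin{lemma}\label{lem:line}
Let $Y_0,\dots,Y_3$ be independent copies of a finitely supported real variable $Y$. For $v<w$ put $a=\Pr(Y\le v)$, $b=\Pr(Y>w)$, and $c=1-a-b$. Then
\begin{equation}\label{eq:line}
 \E(Y_0-Y_1)^2-\E\bigl(Y_0-\med(Y_1,Y_2,Y_3)\bigr)^2
 =2\iint_{v<w}ab\,\bigl[c+c^2+(a-b)^2\bigr]\dd v\dd w .
\end{equation}
This quantity is at least $\frac13\E[g_1g_2]$, where $g_1,g_2$ are the two consecutive gaps of the sorted sample $Y_1,Y_2,Y_3$.
\end{lemma}
\begin{proof}
For real $y,y'$,
\[
 (y-y')^2=2\iint_{v<w}\ind\{\min(y,y')\le v,\ \max(y,y')>w\}\dd v\dd w .
\]
For the pair $Y_0,Y_1$, the event in the integrand has probability $2ab$. The sample median exceeds $w$ with probability $3b^2-2b^3$, and it is at most $v$ with probability $3a^2-2a^3$. For $Y_0$ and the median, the event therefore has probability
\[
 ab\,\bigl[3(a+b)-2(a^2+b^2)\bigr]=ab\,\bigl[2-c-c^2-(a-b)^2\bigr].
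\]
Here we used $2(a^2+b^2)=(1-c)^2+(a-b)^2$. Subtracting gives~\eqref{eq:line}.

The product $g_1g_2$ is the area of the set of pairs $v<w$ for which each of $(-\infty,v]$, $(v,w]$, and $(w,\infty)$ contains one sample. Hence $\E[g_1g_2]=6\iint abc$, and the last claim follows.
\end{proof}

\subsection{Averaging over rotations}

In a fixed basis the product of gaps can vanish in every coordinate, as it does on the vertices of a cube. A random basis detects every triple of distinct points.

\begin{theorem}[Triangle surplus]\label{thm:surplus}
Let $\ell_{\min}$ and $\ell_{\max}$ be the smallest and largest pairwise distances among $X_1,X_2,X_3$. In every dimension,
\[
 \Delta(\mu)\ge\tfrac1{60}\,\E[\ell_{\min}\ell_{\max}].
\]
\end{theorem}
\begin{proof}
Fix the three points. For $z\in\R^d$, let $G(z)$ be the product of the two gaps between their inner products with $z$. Squared distances add over coordinates, so Lemma~\ref{lem:line} gives $\Delta\ge\frac13\E\sum_kG(e_k)$. The function $G$ is homogeneous of degree two. The average of $\sum_kG(e_k)$ over the basis therefore equals $\E\,G(\gamma)$, where $\gamma$ is a standard Gaussian vector. It suffices to show that $\E\,G(\gamma)\ge\ell_{\min}\ell_{\max}/20$.

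We may assume the points are distinct. Take the vertex opposite a longest side. Let $v,w$ be the edge vectors leaving it, and let $\theta\in[\pi/3,\pi]$ be their angle. These are the two shorter sides, so $|v||w|\ge\ell_{\min}\ell_{\max}/2$. When $\ip v\gamma$ and $\ip w\gamma$ have opposite signs, $G(\gamma)=|\ip v\gamma\ip w\gamma|$. Polar coordinates for this Gaussian pair give
\[
 \E\,G(\gamma)\ge|v||w|\,\frac2\pi\int_0^\theta\sin t\,\sin(\theta-t)\dd t
 =|v||w|\,\frac{\sin\theta-\theta\cos\theta}{\pi}.
\]
The last fraction is increasing in $\theta$ and exceeds $1/10$ at $\theta=\pi/3$.
\end{proof}

\subsection{Rounding to two points}

From here to the end of Section~\ref{sec:below}, let $p\in[3/2,2]$. The letter $K$ denotes absolute constants whose value may change between occurrences. They never depend on $d$, $\mu$, or $p$.

Call $\mu$ \emph{tame} if it is not a single atom and its support lies within distance $20\,O_p(\mu)^{1/p}$ of a point attaining $O_p(\mu)$. This property is invariant under scaling, and so is~\eqref{eq:target}.

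\begin{lemma}[Rounding]\label{lem:round}
If $\mu$ is tame, its support contains points $A\ne B$ with the following property. Rescale so that $|A-B|=1$. Let $X_j'$ be the nearer of $A,B$ to $X_j$, with ties sent to $A$, and put
\[
 s=\E|X_0-X_0'|,\qquad \delta=\Pr(X_0'=B)-\Pr(X_0'=A).
\]
Then the support has diameter $D\le10^5$, and
\[
 s\le60,\qquad s+\delta^2\le K\Delta(\mu).
\]
\end{lemma}
\begin{proof}
For points $A,B,x$, put $\lambda=|A-B|$ and $\rho=\min(|x-A|,|x-B|)$. Their triangle has shortest side $\min(\lambda,\rho)$ and longest side at least $\max(\lambda,\rho)$. Drawing the three points independently from $\mu$, Theorem~\ref{thm:surplus} yields
\[
 \E[\lambda\rho]\le60\Delta=\frac{30\Delta}{O_2}\,\E\lambda^2 .
\]
Some pair $A\ne B$ therefore satisfies $\E_x\rho\le30\lambda\Delta/O_2$. Choose it and rescale to $\lambda=1$. Since $\Delta\le2O_2$,
\begin{equation}\label{eq:s}
 s\le30\Delta/O_2\le60 .
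\end{equation}

We next show that this normalization matches the scale of $\mu$. Tameness gives $D\le40\,O_p^{1/p}$, while
\[
 O_p\le\E|X_0-A|^p\le D^{p-1}(1+s)\le61D^{p-1}.
\]
Thus $D\le61\cdot40^2<10^5$. Also $O_2\ge O_p^{2/p}\ge(D/40)^2\ge1/1600$, because $D\ge1$. With~\eqref{eq:s}, this proves $s\le K\Delta$.

It remains to bound $\delta$. Let $\nu$ be the law of $X_0'$, and put
\[
 R=|X_0-m|,\qquad R'=|X_0'-m(X_1',X_2',X_3')| .
\]
Properties~\eqref{eq:between}--\eqref{eq:maj} give
\begin{equation}\label{eq:couple}
 R\le2D,\qquad R'\in\{0,1\},\qquad \E|R-R'|\le4s .
\end{equation}
Hence $|H_2(\mu)-H_2(\nu)|\le Ks$. The formula $2O_2=\E|X_0-X_1|^2$ likewise gives $|O_2(\mu)-O_2(\nu)|\le Ks$.

On $\nu$, the mechanism returns the majority sample in every basis. We may thus evaluate $\Delta(\nu)$ on a line, where~\eqref{eq:line} gives $\Delta(\nu)=\delta^2O_2(\nu)$. Consequently
\[
 \frac{\delta^2}{1600}\le\delta^2O_2(\mu)\le\Delta(\nu)+Ks\le\Delta(\mu)+Ks\le K\Delta(\mu).\qedhere
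\]
\end{proof}

\section{Moving the Exponent Below Two}\label{sec:below}

\subsection{Tame measures}

Lemma~\ref{lem:round} controls the spread $s$ to first order and the imbalance $\delta$ to second order. We show that changing the exponent causes errors of exactly these orders.

\begin{proposition}\label{prop:tame}
There is an absolute $p_0\in(3/2,2)$ such that~\eqref{eq:target} holds for every $p\in[p_0,2]$ and every tame $\mu$.
\end{proposition}
\begin{proof}
Use the normalization and notation of Lemma~\ref{lem:round}. Put $\varepsilon=2-p$ and
\[
 \varphi(t)=t^p-t^2,\qquad \psi(t)=2^{p-1}t^p-2t^2=\tfrac12\varphi(2t).
\]
Then $\varphi(0)=\varphi(1)=\psi(1/2)=0$. The derivative of $pt^{p-1}$ with respect to $p$ is $t^{p-1}(1+p\log t)$, which is bounded for $0<t\le2\cdot10^5$ and $3/2\le p\le2$. The same reasoning applies to second derivatives away from zero. Therefore
\begin{equation}\label{eq:deriv}
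 |\varphi'|\le K\varepsilon\ \text{on }[0,2D],\qquad
 |\psi|,|\psi'|\le K\varepsilon\ \text{on }[0,D],\qquad
 |\psi''|\le K\varepsilon\ \text{on }[\tfrac14,\tfrac34].
\end{equation}

\emph{The mechanism's cost.} By~\eqref{eq:couple} we have $\varphi(R')=0$, and so
\begin{equation}\label{eq:H}
 H_p-H_2=\E[\varphi(R)-\varphi(R')]\le K\varepsilon s .
\end{equation}

\emph{The optimal cost.} Let $o$ attain $O_p$. Projection onto the convex hull of the support increases no distance to the support, so we may take $o$ in that hull. Put $\bar x=\E X_0$. Then
\begin{align}
 2^{p-1}O_p&=2O_2+2|o-\bar x|^2+\E\,\psi(|X_0-o|)\notag\\
 &\ge2O_2+2|o-\bar x|^2+\E\,\psi(|X_0'-o|)-K\varepsilon s .\label{eq:O}
\end{align}
Write $h=o-(A+B)/2$. We claim that
\begin{equation}\label{eq:taylor}
 \E\,\psi(|X_0'-o|)\ge-K\varepsilon(\delta^2+|h|^2).
\end{equation}
If $|h|>1/4$, this follows from $|\psi|\le K\varepsilon$.

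If $|h|\le1/4$, expand $y\mapsto\psi(|y-A|)$ and $y\mapsto\psi(|y-B|)$ at the midpoint. Both functions vanish there, and their gradients are $\psi'(1/2)(B-A)$ and its negative. Between the midpoint and $o$, their Hessians have eigenvalues $\psi''(t)$ and $\psi'(t)/t$ with $t\in[1/4,3/4]$. By~\eqref{eq:deriv},
\[
 \E\,\psi(|X_0'-o|)\ge-\delta\,\psi'(\tfrac12)\ip{B-A}{h}-K\varepsilon|h|^2,
\]
which implies~\eqref{eq:taylor}.

The mean of $X_0'$ is within $s$ of $\bar x$ and at distance $|\delta|/2$ from the midpoint. Since $s^2\le60s$, it follows that $|h|^2\le K(|o-\bar x|^2+s+\delta^2)$.

\emph{Combining the estimates.} Equations~\eqref{eq:H}--\eqref{eq:taylor} and Lemma~\ref{lem:round} give
\begin{align*}
 2^{p-1}O_p-H_p&\ge\Delta+2|o-\bar x|^2-K\varepsilon\bigl(s+\delta^2+|o-\bar x|^2\bigr)\\
 &\ge(1-K\varepsilon)\bigl(\Delta+2|o-\bar x|^2\bigr).
\end{align*}
Since $\Delta\ge0$, this is nonnegative once $\varepsilon$ is below an absolute constant.
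\end{proof}

\subsection{Removing distant agents}

A distant agent of small mass may dominate the quadratic cost while contributing little to the $L_p$ cost. We cannot compare the two exponents on such a measure, so we remove these agents first.

\begin{lemma}[Truncation]\label{lem:trunc}
Fix $p\in[3/2,2]$. If~\eqref{eq:target} holds for every tame measure, it holds for every finitely supported measure.
\end{lemma}
\begin{proof}
We induct on the size of the support. For a single atom both sides vanish. Suppose $\mu$ has several atoms and is not tame. Translate and scale so that the origin is optimal and $O_p(\mu)=1$. Put
\[
 Z=\{x:|x|>20\},\qquad \eta=\mu(Z)>0,\qquad \vartheta=\E\bigl[|X_0|^p\ind_Z(X_0)\bigr]\le1 .
\]
Then $\eta\le20^{-p}\vartheta<1$.

Let $\mu'$ be $\mu$ conditioned on the complement of $Z$. It has smaller support, and $O_p(\mu')\le(1-\vartheta)/(1-\eta)$. By induction, the event that all four samples avoid $Z$ contributes at most
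\[
 (1-\eta)^4H_p(\mu')\le2^{p-1}(1-\vartheta)
\]
to $H_p(\mu)$.

By~\eqref{eq:between}, $|X_0-m|\le|X_0|+|X_k|+|X_l|$ for any distinct $k,l\in\{1,2,3\}$. Independence and Minkowski's inequality show that the event $X_0\in Z$ contributes at most
\[
 (\vartheta^{1/p}+2\eta^{1/p})^p\le1.1^p\,\vartheta\le1.21\,\vartheta .
\]
For the event $X_j\in Z$ with $j\ge1$, choose $k,l$ different from $j$. The bound on $|X_0-m|$ is then independent of $X_j$, so this event contributes at most
\[
 3^p\eta\le0.15^{3/2}\,\vartheta\le0.06\,\vartheta .
\]
These five events cover all outcomes. Hence
\[
 H_p(\mu)\le2^{p-1}(1-\vartheta)+1.39\,\vartheta\le2^{p-1},
\]
because $2^{p-1}\ge\sqrt2$.
\end{proof}

Proposition~\ref{prop:tame} and Lemma~\ref{lem:trunc} establish~\eqref{eq:target} for $p\in[p_0,2]$. This proves the upper bound in Theorem~\ref{thm:main}.

\section{Independent Coordinates Above Two}\label{sec:above}

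For fixed coins, $\RCD$ is linear in the profile. Let $I$ be a further independent uniform agent, and define
\[
 T(x_1,\dots,x_n)=\sum_{k=1}^de_ke_k^{\mathsf T}(x_I-x_{J_k}).
\]
This is the displacement from the facility to a random agent. We view $T$ as an operator between $\C^d$-valued $L^p$ spaces, with the uniform probability measure on the agents in the domain. Complex profiles are allowed only so that interpolation applies.

Translating the profile does not change its image under $T$. Placing the optimum at the origin and using Jensen's inequality gives $\alpha_p(\RCD)\le\|T\|_{p\to p}$.

\begin{lemma}[Second and fourth moments]\label{lem:moments}
$\|T\|_{2\to2}^2\le2$ and $\|T\|_{4\to4}^4\le4(d+5)/(d+2)$.
\end{lemma}
\begin{proof}
Let $x,x'$ be independent uniform entries of a complex profile, and let $Y$ be its image under $T$. Put
\[
 b=\E x,\qquad Q=\E xx^*,\qquad S=\E|x|^2,\qquad M=\E|x|^4 .
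\]
The first claim follows from $\E|Y|^2=\E|x-x'|^2=2S-2|b|^2$.

For the second, write $P=(x-x')(x-x')^*$ and $\Sigma=\E[P\mid x]$. Matrix norms are Frobenius norms. Given the basis and $x_I=x$, the variable $|Y|^2$ is a sum of $d$ independent terms. The $k$th has the law of $e_k^{\mathsf T}Pe_k$, and their means add up to $\tr\Sigma$. With the real symmetric matrix $N=\re(P-\Sigma)$, we obtain
\[
 \E|Y|^4=\E(\tr\Sigma)^2+\sum_k\E(e_k^{\mathsf T}Ne_k)^2
 =\E(\tr\Sigma)^2+\frac{\E\bigl[(\tr N)^2+2\|N\|^2\bigr]}{d+2}.
\]
The last step is the standard fourth-moment formula for a uniform unit vector.

Define $U=\E(\tr\Sigma)^2$, $V=\E|x-x'|^4$, and $W=\E\|\Sigma\|^2$. Since $\tr P=\|P\|=|x-x'|^2$, we have $\E(\tr N)^2=V-U$ and $\E\|N\|^2\le V-W$. Thus
\begin{equation}\label{eq:four}
 (d+2)\,\E|Y|^4\le(d-1)U+(2U+3V-2W).
\end{equation}

To bound the two terms, put
\[
 \tau=\E\bigl[|x|^2\re b^*x\bigr],\qquad \beta_1=\E(\re b^*x)^2,\qquad \beta_2=\E(\im b^*x)^2 .
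\]
Expanding $\Sigma=xx^*+Q-xb^*-bx^*$ and $|x-x'|^4$ gives
\begin{align*}
 U&=M+3S^2-4\tau-4S|b|^2+4\beta_1,\\
 V&\le2M+2S^2-8\tau+4\|Q\|^2,\\
 W&=M+3\|Q\|^2-4\tau+2S|b|^2-2\beta_1-6\beta_2 .
\end{align*}
The bound on $V$ uses $\E(\re x^*x')^2\le\E|x^*x'|^2=\|Q\|^2$. We also have $\beta_1+\beta_2\le S|b|^2$, $\|Q\|\le S$, and $S^2\le M$. By Cauchy--Schwarz,
\[
 \tau=S|b|^2+\E\bigl[(|x|^2-S)\re b^*x\bigr]
 \ge S|b|^2-\sqrt{(M-S^2)\,S|b|^2}\ge-\frac{M-S^2}4 .
\]
It follows that $U\le2M+2S^2\le4M$, and that
\begin{align*}
 2U+3V-2W&\le6M+12S^2+6\|Q\|^2-24\tau+12\bigl(\beta_1+\beta_2-S|b|^2\bigr)\\
 &\le12M+12S^2\le24M .
\end{align*}
Substituting in~\eqref{eq:four} gives $(d+2)\E|Y|^4\le(4d+20)M$.
\end{proof}

\begin{proof}[Upper bound in Theorem~\ref{thm:above}]
We use the Riesz--Thorin theorem for functions with values in a complex Hilbert space~\cite[Theorems 4.1.2 and 5.1.2]{bergh}. It states that if $1/p=(1-\sigma)/2+\sigma/4$ with $0\le\sigma\le1$, then
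\[
 \|T\|_{p\to p}\le\|T\|_{2\to2}^{1-\sigma}\,\|T\|_{4\to4}^{\sigma}.
\]
Here $\sigma/4=1/2-1/p$, and Lemma~\ref{lem:moments} gives the stated bound.
\end{proof}

\section{Matching Lower Bound}\label{sec:lower}

A strategyproof rule can be optimal on any one profile, so we average over many profiles. Throughout this section $n=2$. A rule is \emph{unanimous} if $f(x,x)=x$ for every $x$.

\begin{lemma}[Unanimity]\label{lem:unan}
If $F$ is universally strategyproof and $\alpha_p(F)<\infty$, then its two-agent rule $f$ is almost surely unanimous.
\end{lemma}
\begin{proof}
For $y\ne x$, strategyproofness of the second agent gives
\[
 \E|f(x,x)-x|\le\E|f(x,y)-x|\le\alpha_p(F)\,|x-y| .
\]
Let $y\to x$. Almost surely, then, $f(x,x)=x$ for all rational $x$ simultaneously. For such a rule, an arbitrary $x$, and a rational $y$, changing one report at a time gives
\[
 |f(x,x)-x|\le|f(y,x)-x|\le|f(y,y)-x|=|y-x| .
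\]
The right side can be made arbitrarily small.
\end{proof}

The next two lemmas place the output inside the ball with the reports as a diameter, and on average near its boundary.

\begin{lemma}[Inside the ball]\label{lem:ball}
If $f$ is unanimous and strategyproof and $z=f(a,b)$, then $|a-z|^2+|b-z|^2\le|a-b|^2$.
\end{lemma}
\begin{proof}
We may assume $a\ne z$. For $0<t<1$, put $a_t=z+t(a-z)$ and $z_t=f(a_t,b)$. Strategyproofness at $a_t$ and at $a$ gives
\[
 |a_t-z_t|\le|a_t-z|,\qquad |a-z_t|\ge|a-z| .
\]
The closed ball about $a_t$ through $z$ lies in the open ball about $a$ of radius $|a-z|$, apart from the point $z$. Hence $z_t=z$.

At the profile $(a_t,b)$, the second agent could obtain $a_t$ by reporting it. Therefore $|b-z|\le|b-a_t|$. Squaring, dividing by $t$, and letting $t\to0$ gives $\ip{a-z}{b-z}\le0$, which is the claim.
\end{proof}

\begin{lemma}[Near the sphere on average]\label{lem:sphere}
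Let $f$ be strategyproof and let $e$ be a unit vector. For integers $i\le j$, put $z_{i,j}=f(ie,je)$ and $q_{i,j}=|z_{i,j}-ie|^2+|z_{i,j}-je|^2$. For integers $N\ge k\ge1$,
\[
 \sum_{i=0}^Nq_{i,i+k}\ge k(k-1)(N-k+1).
\]
\end{lemma}
\begin{proof}
Write $A_{i,j}=|z_{i,j}-ie|^2$ and $B_{i,j}=|z_{i,j}-je|^2$. Fix $i<j$ and put $t=\ip{z_{i,j}}e$. A first agent at $(i+1)e$ could report $ie$, and a second agent at $(j-1)e$ could report $je$. Hence
\[
 A_{i+1,j}\le A_{i,j}-2(t-i)+1,\qquad B_{i,j-1}\le B_{i,j}-2(j-t)+1 .
\]
Adding these inequalities eliminates $t$:
\begin{equation}\label{eq:step}
 q_{i,j}\ge A_{i+1,j}+B_{i,j-1}+2(j-i-1).
\end{equation}

For $0\le\ell\le k$, let $S_\ell=\sum_{i=k-\ell}^Nq_{i,i+\ell}$. For $\ell\ge1$, sum~\eqref{eq:step} with $j=i+\ell$ over $k-\ell\le i\le N$. The resulting $A$ and $B$ terms include all those of $S_{\ell-1}$, and the others are nonnegative. Thus
\[
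 S_\ell\ge S_{\ell-1}+2(\ell-1)(N-k+1).
\]
Summing over $\ell=1,\dots,k$ and using $S_0\ge0$ proves the lemma.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $d\ge1$ and $1\le p<\infty$, $u_d(p)\ge\min\{2^{1-1/p},\sqrt2\}$. On the line, $u_1(p)\ge2^{1-1/p}$ for all such $p$.
\end{theorem}
\begin{proof}
Take a mechanism with finite ratio. By Lemma~\ref{lem:unan}, its rule $f$ is almost surely unanimous. Consider the profiles $(ie,(i+k)e)$ for $0\le i\le N$. Each has optimum $2^{1/p-1}k$.

Let $q=q_{i,i+k}$. Lemma~\ref{lem:ball} gives $q\le k^2$. With $c_p=\min\{1,2^{1/p-1/2}\}$, the realized cost therefore satisfies
\[
 C_p\ge c_p\sqrt q\ge c_p\,q/k .
\]
Average over $i$, apply Lemma~\ref{lem:sphere}, and take the expectation over $f$. Some profile in the family has ratio at least
\[
 c_p\,2^{1-1/p}\cdot\frac{k-1}k\cdot\frac{N-k+1}{N+1}.
\]
Let $N\to\infty$ and then $k\to\infty$.

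On the line, Lemma~\ref{lem:ball} puts the output between the reports. The two distances then sum to $k$, so the larger is at least $q/k$. The same argument applies with $c_p$ replaced by $1$.
\end{proof}

This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:above}.

\section{The Optimal Ratio and the Rotated Median}\label{sec:compare}

Each ingredient of $\RMT$ is needed when $1<p<2$. Without sampling, the planar ratio is $L(p)>2^{1-1/p}$ by~\cite{song,chan}.

For the other two ingredients, place one agent at each vertex of $\{-1,1\}^d$, with $d\ge2$. The unrotated median of three returns a uniform vertex, and so does a single random dictator. Their ratio is $2(\E\,\xi^{p/2})^{1/p}$, where $d\xi$ is binomial with parameters $d$ and $1/2$. This exceeds $2^{1-1/p}$, because $\E\,\xi^{p/2}>\E\,\xi=1/2$.

Some restriction on $p$ is also necessary, whichever mechanism is used.

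\begin{proposition}\label{prop:one}
For every $d\ge2$ there is $p_1>1$ such that $u_d(p)>2^{1-1/p}$ for $1\le p<p_1$.
\end{proposition}
\begin{proof}
Work in a coordinate plane, and let
\[
 X=\bigl((1,1),\,(-1,-1),\,(-2,0),\,(2,0)\bigr).
\]
Obtain $X'$ by replacing the first report with $(3,1)$. In both profiles, the segment joining the first two points crosses the segment joining the last two. By the triangle inequality, the crossing point is the unique minimizer of $C_1$ in $\R^d$. It is $(0,0)$ for $X$ and $(1,0)$ for $X'$.

If the proposition failed, there would be exponents tending to $1$ and universally strategyproof mechanisms whose ratios tend to $1$. For four agents, $C_p\le C_1\le4^{1-1/p}C_p$. The expected $C_1$ costs on $X$ and $X'$ would thus converge to their minima.

A convex function on $\R^d$ with a unique minimizer exceeds its minimum by at least a positive multiple of the distance to that minimizer, outside any fixed neighborhood of it. The outputs would therefore converge in mean to the crossing points. The agent at $(1,1)$ could then reduce her expected distance from nearly $\sqrt2$ to nearly $1$ by reporting $(3,1)$. This contradicts strategyproofness.
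\end{proof}

The median on the line has ratio $2^{1-1/p}$ for every $p\ge1$~\cite{feigenbaum}, so Theorem~\ref{thm:lower} gives $u_1(p)=2^{1-1/p}$. For each $d\ge2$, the extra dimensions therefore have three different effects:
\[
\begin{array}{ll}
 u_d(p)>u_1(p)&\text{for }1\le p<p_1,\\[2pt]
 u_d(p)=u_1(p)&\text{for }p_0\le p\le2,\\[2pt]
 u_d(p)<u_1(p)&\text{for }2<p\le4.
\end{array}
\]

\section{Conclusion}

For $p$ in a fixed interval ending at $2$, the rotated median of three random agents is optimal among all universally strategyproof mechanisms, in every dimension. For $2\le p\le4$, independent dictators on random axes approach the optimal ratio $\sqrt2$ as the dimension grows. A single two-agent argument supplies both lower bounds.

The main remaining question is how far below $2$ the equality $u_d(p)=2^{1-1/p}$ extends. Our constants are far from sharp, but three samples cannot reach $p=5/3$. To see this, put mass $q$ at $0$ and mass $(1-q)/2$ at each of $\pm1$. At $q=0$ the ratio of $\RMT$ is $r=2^{1-1/p}$. Its derivative in $q$ is $\frac32(1-r)+2^{1-p}r/p$, which is positive at $p=5/3$. Larger samples help on this profile, but they are more exposed to tie-breaking outliers. The exact value of $u_d(p)$ for fixed $d\ge2$ and $p>2$ also remains open.

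\end{document}
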